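# Estimation of the KL Divergence Rate between Markov Sources: Optimal Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback–Leibler divergence rate between two unknown Markov sources $P$ and $Q$, of fixed order $r$ on $k$ symbols, is to be estimated from one stationary trajectory of each. The transition probabilities satisfy $P\le fQ$, and $P$ forgets its past at a geometric rate $\theta$. For fixed $f\ge2$ and $\theta\in(0,1)$, large $k$, and trajectories of a common length $n\in[k^{r+1}/\log k,\ e^{k/4}]$, the minimax quadratic risk is shown to be of order
$$\Big(\frac{k^{r+1}}{n\log k}\Big)^{2\gamma}+\frac1n,\qquad \gamma=\frac{\log(1/\theta)}{\log(f/\theta)}.$$
Under explicit growth conditions, the risk is also determined for unequal lengths, with constants uniform in $f$ and $\theta$. It is attained by a closed-form estimator that does not use $\theta$. When the memory time $1/(1-\theta)$ is at most $k$, the number of samples needed from $Q$ is at least exponential in it. For first-order sources with reversible $P$, under similar growth conditions, this dependence is quadratic. If only a spectral gap is assumed, exponentially many samples in $k$ are necessary.

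## I. Introduction

The Kullback–Leibler (KL) divergence is often used to compare texts, genomes and other data with memory. The relevant quantity is then the divergence per symbol. Its optimal estimation on large alphabets is understood for memoryless sources. This paper treats Markov sources of any fixed order.

A source of order $r\ge1$ on $[k]=\{1,\dots,k\}$ is a kernel $P(a|w)$, where $a\in[k]$ is the next symbol and the *context* $w\in[k]^r$ lists the last $r$ symbols. Let $\pi$ and $\sigma$ be the stationary laws of the context under $P$ and $Q$. The divergence rate is
$$D(P\|Q)=\sum_w\pi_wD_w,\qquad D_w=\sum_aP(a|w)\log\frac{P(a|w)}{Q(a|w)}.\tag{1}$$
We observe two independent stationary trajectories, with $m$ transitions of $P$ and $n$ transitions of $Q$.

For $f\ge2$ and $\theta\in(0,1)$, let $\mathcal M_{k,f,\theta}$ be the set of pairs $(P,Q)$ such that
$$P(a|w)\le f\,Q(a|w)\quad\text{for all }a,w,\tag{2}$$
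$$\mathrm{TV}\big(\mathcal L_w(X_t,X_{t+1},\dots),\ \mathcal L_{w'}(X_t,X_{t+1},\dots)\big)\le\theta^t\quad\text{for all }w,w'\text{ and }t\ge1.\tag{3}$$
Here $\mathcal L_w$ is the law of the symbols $X_1,X_2,\dots$ that $P$ emits after the context $w$. For $r=1$, condition (3) says that any two rows of $P$ are within $\theta$ in total variation. Nothing further is assumed about $Q$. The minimax quadratic risk is
$$R^*=\inf_{\hat D}\ \sup_{(P,Q)\in\mathcal M_{k,f,\theta}}\mathbb E\big[(\hat D-D(P\|Q))^2\big].\tag{4}$$

### A. Notations

Logarithms are natural. We fix $r\ge 1$ and $\delta\in(0,1)$, and $k$ is assumed large in terms of them. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $\delta$. We write
$$\tau=\frac1{1-\theta},\qquad K=\frac{k^{r+1}}{\log k},\qquad \psi(x)=\log\big(1+\min\{x,f\}\big).\tag{5}$$
The *mixing time* of a Markov chain is the least $t$ for which any two rows of its $t$-step kernel are within $1/2$ in total variation. The mixing times of the two context chains are $t_P$ and $t_Q$.

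### B. Comparison to Related Problems

For memoryless sources with density ratio at most $f$, Bu, Zou, Liang and Veeravalli [1] and, independently, Han, Jiao and Weissman [2] obtained the minimax rate
$$\Big(\frac{k}{m\log k}+\frac{kf}{n\log k}\Big)^2+\frac{\log^2f}{m}+\frac fn,\tag{6}$$
under side conditions that include $f\gtrsim\log^2k$. These results build on the theory of entropy estimation [3]–[5]. We borrow the moment matching lower bounds of that theory. From [1] we take the observation that, under a ratio bound, $\log q$ need only be estimated with bias proportional to $1/q$.

For sources with memory, Ziv and Merhav [6] and Cai, Kulkarni and Verdú [7] constructed consistent divergence estimators on a fixed alphabet. Han *et al.* [8] showed that estimating the *entropy* rate of a reversible $k$-state chain takes order $k^2/\log k$ samples, for a range of relaxation times extending almost to $k$. Like them, we estimate one row at a time. We know of no earlier minimax rate for the divergence rate.

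A competition between mixing and a one-step ratio bound is known in off-policy evaluation. Hu and Wager [9] and Mehrabi and Wager [10] show that it leads to rates slower than $n^{-1/2}$ for a long-run average reward. The mechanism behind our exponent is the one identified there. The divergence rate, however, is nonlinear and singular in about $k^{r+1}$ unknown parameters. Our contribution is to determine its risk jointly in the alphabet size, the sample sizes, the ratio bound and the memory, including logarithmic factors.

### C. Summary of Main Results

The first result shows that the assumptions of [1] and [8], taken together, do not make the problem tractable.

**Theorem 1.** *Let $r=1$. Consider the pairs of reversible chains that satisfy (2) with $f=2$ and have absolute spectral gaps at least $1/288$. If $n<2^{k-2}$, the minimax quadratic risk over these pairs exceeds a positive absolute constant, for every $m$.*

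We therefore work with (3). For integers $t\ge0$, define $n_t=n\theta^t/f^{t+r+1}$, and let
$$\Delta=\max_{t\ge0}\ \theta^t\,\psi\Big(\frac K{n_t}\Big),\qquad V=\sum_{t:\ n_t\ge1}\frac{\theta^{2t}}{n_t}.\tag{7}$$

**Theorem 2.** *Suppose that*

- *(C1) $2\le f\le k^{1/\delta}$ and $\tau f^{r-1}\le k^{1-\delta}$;*
- *(C2) $m\ge K$ and $2\le n\le e^{k/4}$;*
- *(C3) either $n\le mf^{r+1}$ or $m\ge K\max\{\theta^{-r},\ (\log^2k)/f\}$.*

*Then*
$$R^*\asymp\Big(\frac Km+\Delta\Big)^2+\frac{\tau\log^2f}{m}+V.\tag{8}$$
*The upper bound needs only (C1) and $m,n\ge2$. It is attained by an estimator that uses $k$, $r$ and $f$, but not $\theta$.*

Formally, setting $r=0$ and $\theta=0$ in (8) gives (6) when $n\ge kf/\log k$. The terms with $t\ge1$ arise because $P$ may spend a fraction $\theta^t$ of its time on transitions that the trajectory of $Q$ makes only about $n_t$ times in total.

**Corollary 1.** *Fix $r$, $f\ge2$ and $\theta\in(0,1)$, and let the constants and the threshold for $k$ depend on them. Suppose that $m,n\ge K$, that $n\le e^{k/4}$, and that $m\ge\min\{n,\ K\log^2k\}$. Then*
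$$R^*\asymp\Big(\frac Km\Big)^2+\Big(\frac Kn\Big)^{2\gamma}+\frac1m+\frac1n,\qquad\gamma=\frac{\log(1/\theta)}{\log(f/\theta)}.\tag{9}$$

In this range, accuracy $\epsilon$ costs order $K\epsilon^{-1/\gamma}+\epsilon^{-2}$ samples of $Q$. For example, $\theta=1/2$ and $f=4$ give $K/\epsilon^3$. Proposition 1 below also shows that, for $\tau\le k$, the risk is bounded away from zero unless $n>Kf^{r+\tau/2}$.

For first-order sources, both the fractional exponent and the exponential cost disappear if $P$ is reversible.

**Theorem 3.** *Let $r=1$ and $m,n\ge2$, and assume (C1). On the pairs in $\mathcal M_{k,f,\theta}$ with reversible $P$, the same estimator has risk*
$$\lesssim\Big(\frac Km+\frac{K\tau^2f^3}{n}\Big)^2+\frac{\tau\log^2f}m+\frac{\tau^2f^3}n.\tag{10}$$
*If $\theta\ge1/2$ and $K\le n/(\tau^2f^3)\le m$, this is the order of the minimax risk over these pairs.*

## II. A Spectral Gap Does Not Suffice

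We prove Theorem 1 by Le Cam's two-point method [11].

Let $P$ be the walk on $[k]$ that moves right with probability $1/3$, moves left with probability $1/6$, and otherwise stays in place. A move out of $[k]$ is replaced by staying. Let $Q$ be the same walk with the two probabilities exchanged. Let $Q'$ agree with $Q$, except that its row at state $k$ is that of $P$. Both pairs satisfy (2) with $f=2$.

All three chains are lazy and reversible. In each of them, take a set that avoids the heaviest endpoint, and let $i$ be its element nearest that endpoint. The set has at most twice the stationary mass of $i$, and the chain leaves it from $i$ with probability at least $1/6$. Passing to complements handles the other sets. Thus the conductance is at least $1/12$, and Cheeger's inequality [12] gives a gap of at least $1/288$.

Since $\pi_k\ge1/2$,
$$D(P\|Q)-D(P\|Q')\ge\tfrac12\big(\tfrac16\log\tfrac12+\tfrac56\log\tfrac54\big)>0.03 .$$
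State $k$ has stationary mass at most $2^{1-k}$ under both $Q$ and $Q'$, and the two trajectory laws coincide conditionally on avoiding it. Their total variation distance is therefore at most $(n+1)2^{1-k}\le1/2$. This proves Theorem 1. ∎

## III. Comparison of the Stationary Laws

In this example $\pi_w/\sigma_w$ is exponentially large on most of the mass of $\pi$. Condition (3) does not keep that ratio bounded, but it controls its tail. Define the *depth* of $w$ as the least integer $t\ge0$ with $\pi_w\le2f^{t+r}\sigma_w$.

**Lemma 1.** *For $(P,Q)\in\mathcal M_{k,f,\theta}$, we have $t_P\le r+\lceil\tau\rceil$ and $t_Q\le r\lceil\tau f^r\rceil$. In particular, $\pi$ and $\sigma$ are unique. The contexts of depth at least $t$ have $\pi$-mass at most $2\theta^t$.*

*Proof.* Let $\mathbf P$ and $\mathbf Q$ be the context kernels, so that $\mathbf Q^j\ge f^{-j}\mathbf P^j$ entrywise. By (3), any two rows of $\mathbf P^{t+r-1}$ are within $\theta^t$ for $t\ge1$. This bounds $t_P$. It also shows that any two rows of $\mathbf Q^r$ share mass at least $1/(\tau f^r)$, which bounds $t_Q$.

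Let $E$ be the set of contexts of depth at least $t\ge1$. Then
$$\tfrac12\pi(E)\ge f^{t+r-1}\sigma(E)\ge(\sigma\mathbf P^{t+r-1})(E)\ge\pi(E)-\theta^t.\qquad∎$$

## IV. Minimax Quadratic Risk over $\mathcal M_{k,f,\theta}$

### A. Minimax Lower Bound

**Proposition 1.** *For every $f\ge2$ and $\theta\in(0,1)$:*

- *(a) $R^*\gtrsim\theta^{2t}\psi^2(K/n_t)$ for every integer $0\le t\le k/2$.*
- *(b) If $n\le e^{k/4}$, then $R^*\gtrsim\Delta^2+V$.*
- *(c) $R^*\gtrsim\min\{1,\tau/m\}\log^2f$.*
- *(d) If $m\ge K\max\{\theta^{-r},(\log^2k)/f\}$, then $R^*\gtrsim(K/m)^2$.*

*Outline of Proof.* For (a), $P$ climbs a ladder of $t$ steps, falling to the bottom with probability $1-\theta$ at each step. The source $Q$ imitates $P$ with probability $1/f$ and otherwise jumps to a sink. Order $k^r$ contexts begin at the top of the ladder, and we draw their rows under $Q$ from two priors with matching moments. Part (d) uses the same priors for the rows of $P$. The variance terms follow from two-point arguments. Details are in Appendix A. ∎

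For $\tau\le k$, take $t=\lfloor\tau/2\rfloor$ in (a). Then $\theta^t\ge1/2$, and $n\le Kf^{r+\tau/2}$ implies $n_t\le K$. Hence $R^*\gtrsim1$ for such $n$, as claimed in the introduction.

### B. Minimax Upper Bound via Optimal Estimator

We construct the estimator in three steps.

**1) The logarithm of one probability.** Let $H_j$ be the $j$th harmonic number, and let $\ell=\lceil(\log k)/20\rceil$. Define
$$F(s)=\prod_{i=1}^{\ell}\Big(1+\frac s{i+2}\Big),\qquad g(N)=\sum_{j=1}^N(-1)^{j-1}\binom Nj\frac{F(j)}j-F'(0).\tag{11}$$

**Lemma 2.** *We have $g(N)=H_N$ for $N\ge\ell$, and $|g(N)|\le8^\ell+\ell$ for $N<\ell$. If $N\sim\mathrm{Bin}(n,q)$ with $n\ge\ell$ and $0<q\le1$, then*
$$\big|\mathbb E\,g(N)-H_n-\log q\big|\lesssim\log\Big(1+\frac1{\ell nq}\Big).$$

The choice $F\equiv1$ gives the harmonic-number estimator that underlies [13]. Changing its first $\ell$ values gains the factor $\ell$ in the bias, without Poisson sampling or a best polynomial approximation.

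**2) One row.** In this step only, let $M$ and $N$ be the histograms of $m$ and $n$ independent draws from distributions $p$ and $q$ on $[k]$, with $p\le fq$. Set
$$\tilde d=\sum_{a:\,M_a\ge1}\frac{M_a}m\Big[g(M_a-1)-H_{m-1}-g(N_a)+H_n\Big].\tag{12}$$
If $m\ge\sqrt k$ and $n\ge f\sqrt k$, let $\hat d$ be the projection of $\tilde d$ onto $[-\log f,\,2\log f]$. Otherwise let $\hat d=0$.

**Lemma 3.** *Let $2\le f\le k^{1/\delta}$ and $m,n\ge0$. Put $u=\frac k{(m+1)\log k}$ and $v=\frac{kf}{(n+1)\log k}$. Then*
$$|\mathbb E\hat d-D(p\|q)|\lesssim u+\psi(v),\qquad \mathrm{Var}(\hat d)\lesssim\big(u+\psi(v)\big)^2+\frac{\log^2f}{m+1}+\min\Big\{1,\frac f{n+1}\Big\}.$$

Lemmas 2 and 3 are proved in Appendix B. The risk bound (6) would not suffice here. We need separate control of the bias, so that fluctuations cancel across rows, and we need it also for rows that are too poorly sampled for (6) to apply.

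**3) The whole source.** Split each trajectory into two halves with equally many transitions, discarding one transition if necessary. Let $C_w$ and $C'_w$ count the transitions out of $w$ in the first halves of the $P$- and $Q$-trajectories. Put
$$\hat\pi_w=C_w/\lfloor m/2\rfloor,\qquad m_w=\lfloor C_w/3\rfloor,\qquad n_w=\lfloor C'_w/3\rfloor.$$
From the second halves, take the first $m_w$ and the first $n_w$ symbols that follow $w$, and apply step 2 to obtain $\hat d_w$. If either second half has too few such symbols, set $\hat d_w=0$. The estimator is
$$\hat D=\sum_w\hat\pi_w\hat d_w.\tag{13}$$

Its risk can be bounded for each pair separately.

**Proposition 2.** *Suppose that (2) holds with $2\le f\le k^{1/\delta}$, that $t_P\le3rk^{1-\delta}$ and $t_Q\le3rfk^{1-\delta}$, and that $m,n\ge2$. With $v_w=kf/(n\sigma_w\log k)$,*
$$\mathbb E\big[(\hat D-D(P\|Q))^2\big]\lesssim\Big(\frac Km+\sum_w\pi_w\psi(v_w)\Big)^2+\frac{t_P\log^2f}m+\sum_w\pi_w^2\min\Big\{1,\frac f{n\sigma_w}\Big\}.\tag{14}$$

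*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* By (C1) and Lemma 1, Proposition 2 applies with $t_P\lesssim\tau$. A context of depth $t$ satisfies
$$\pi_w\frac f{n\sigma_w}\le\frac{2\theta^t}{n_t}.\tag{15}$$
Put $x_t=K/n_t$. There are $k^r$ contexts, so the sum of $\pi_wv_w$ over depth $t$ is at most $2\theta^tx_t$. Let $T$ be the least $t\ge0$ with $x_t>1$. We split $\sum_w\pi_w\psi(v_w)$ into three parts.

- *Depths below $T$.* The numbers $\theta^tx_t$ grow by the factor $f\ge2$. If $T\ge1$, these depths contribute at most $4\theta^{T-1}x_{T-1}\lesssim\Delta$.
- *Depth $T$.* Let $p\le2\theta^T$ be its mass. By Jensen's inequality it contributes at most $p\,\psi(2\theta^Tx_T/p)$. This is nondecreasing in $p$, so it is at most $2\theta^T\psi(x_T)\le2\Delta$.
- *Depths above $T$.* These contribute at most $2\theta^{T+1}\log(1+f)$, which is at most $2\Delta$ because $x_{T+1}>f$.

In the last sum of (14), a depth $t<T$ contributes at most $4\theta^{2t}/n_t$ by (15), and $n_t\ge K\ge1$ there. The remaining depths contribute at most $(2\theta^T)^2\lesssim\Delta^2$. This proves the upper bound.

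Parts (b) and (c) of Proposition 1 give every term of the lower bound except $(K/m)^2$, since $m\ge K\ge\tau$. If $n\le mf^{r+1}$, then $\Delta\ge\psi(K/m)\gtrsim K/m$. Otherwise part (d) applies. ∎

*Proof of Corollary 1.* Conditions (C1)–(C3) hold for large $k$. The sequence $n_t$ is geometric, with $n_0\asymp n$ and $\theta^t=(n_t/n_0)^\gamma$. Hence $\Delta\asymp(K/n)^\gamma$.

The terms of $V$ are $(\theta f)^t/n_0$. Thus $V$ has order $1/n$, $(\log n)/n$ or $n^{-2\gamma}$, according as $\theta f<1$, $\theta f=1$ or $\theta f>1$. In the last two cases $\gamma\le1/2$, and $V\lesssim\Delta^2$ because $\log n\le K$. ∎

## V. Reversible Sources

*Proof of Theorem 3.* We use a standard bound on the separation distance of a reversible chain [12]. Let $\pi_y>0$, and let $z$ range over the support of $\pi$. Reversibility and the Cauchy–Schwarz inequality give
$$\frac{\mathbf P^2(x,y)}{\pi_y}\ge\sum_z\frac{P(z|x)P(z|y)}{\pi_z}\ge\Big(\sum_z\sqrt{P(z|x)P(z|y)}\Big)^2\ge(1-\theta)^2.$$
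Hence $\sigma\ge f^{-2}\sigma\mathbf P^2\ge\pi/(\tau f)^2$. Substituting this into (14) and using $\psi(v)\le v$ proves (10). The matching lower bound is in Appendix D. ∎

## VI. Conclusion

Under (C1)–(C3), we determined the minimax risk of estimating the KL divergence rate between Markov sources of any fixed order. The $\log k$ gain of the memoryless theory survives. However, the bias due to $Q$ decays with a fractional exponent, and the cost of memory is exponential. For first-order sources, reversibility of $P$ removes both effects. Our results do not cover orders that grow with $k$, and we have not determined the dependence on $m$ when (C3) fails.

## Appendix A: Proof of Proposition 1

Put $\kappa=\lfloor k/10\rfloor$ and $L=\lceil2(r+2)\log k\rceil$. Reserve one symbol $\star$, called the sink. In the first-order chains below, unused symbols are given the same row as $\star$.

### A. Two Priors

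**Lemma 4.** *For $\eta\in(0,1]$, there are laws $\mu_0,\mu_1$ on $[\eta,L^2+3]$ with the same first $L$ moments, with mean $O(1)$, and with*
$$|\mathbb E_0\log z-\mathbb E_1\log z|\gtrsim\log(1+1/\eta),\qquad|\mathbb E_0z\log z-\mathbb E_1z\log z|\gtrsim1.$$

*Proof.* On the nodes $\{\eta,2\}\cup\{3+j^2:0\le j\le L\}$, take the divided-difference weights $\lambda_z=(L!)^2/\prod_{z'\ne z}(z-z')$. They annihilate all polynomials of degree at most $L+1$.

For $j\ge1$, we have $\prod_{0\le i\le L,\,i\ne j}|j^2-i^2|=(L-j)!(L+j)!/2\ge(L!)^2/2$. Consequently
$$|\lambda_\eta|,\,|\lambda_2|\le1,\qquad|\lambda_{3+j^2}|\le\frac2{(1+j^2)^2},\qquad|\lambda_3|\ge\frac13 .$$
The positive and negative parts of $\lambda$ thus have equal masses of order one and bounded first moments. Normalize them to obtain $\mu_0$ and $\mu_1$.

For $y\ge0$, the sum $\sum_z\lambda_z/(z+y)$ has constant sign and absolute value
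$$\omega(y)=\Big[(\eta+y)(2+y)(3+y)\prod_{j=1}^L\Big(1+\frac{3+y}{j^2}\Big)\Big]^{-1}.$$
Since $\log z=\int_0^\infty\big(\frac1{1+y}-\frac1{z+y}\big)dy$, we obtain
$$\Big|\sum_z\lambda_z\log z\Big|=\int_0^\infty\omega(y)\,dy,\qquad\Big|\sum_z\lambda_zz\log z\Big|=\int_0^\infty y\,\omega(y)\,dy.$$
Finally, $\omega(y)\gtrsim1/(\eta+y)$ on $[0,1]$. ∎

### B. Two Reductions

**Hidden rows.** Let $W$ be a set of $\kappa^r$ contexts and $B^\circ$ a set of $\kappa$ symbols. Under hypothesis $i\in\{0,1\}$, draw $z_{w,b}$ independently from $\mu_i$ for $w\in W$ and $b\in B^\circ$. One source is fully known. The other is known except for the law of the symbol after $w\in W$, given that it lies in $B^\circ\cup\{\star\}$. That law is
$$b\mapsto\frac{\rho z_{w,b}/\kappa}{1+\rho\bar z_w},\qquad\star\mapsto\frac1{1+\rho\bar z_w},\tag{16}$$
where $\rho>0$ and a bar denotes an average over $b$.

Call $z$ *typical* if, for every $w$, the averages of $z$, $z\log z$ and $(\log z)/\log(1+1/\eta)$ are within $k^{-1/4}$ of their means. These variables are bounded by $O(L^3)$. By Hoeffding's inequality, $z$ is typical with probability $1-o(1)$.

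Let $J\gtrsim k/\log k$ and $\rho\le\kappa/(50JL)$. Suppose that the following hold for typical $z$ under hypothesis $i$.

1. The pair belongs to the class, and $D(P\|Q)=d_i+o(|d_0-d_1|)$.
2. Up to $o(1)$ in total variation, the trajectory is part of a run from a known initial law. With probability at least $0.98$, this run visits no $w\in W$ more than $J$ times.

We claim that $R^*\gtrsim(d_0-d_1)^2$.

For each $w$, form a randomly ordered stack with $\mathrm{Poi}(2J\rho z_{w,b}/\kappa)$ copies of each $b$ and $\mathrm{Poi}(2J)$ copies of $\star$. Given $z$ and its length, the stack is an i.i.d. sample from (16). All lengths exceed $J$ with probability $1-o(1)$. The data can therefore be simulated from the stacks, with error at most $0.02+o(1)$.

The Poisson means that depend on $z$ are at most $\Lambda=L/(4e)$. Expanding the Poisson probabilities in powers of the mean, the two mixtures for one count differ in total variation by at most $\sum_{j>L}(2\Lambda)^j/j!\le2^{-L}$. The two laws of all the stacks thus differ by at most $\kappa^{r+1}2^{-L}=o(1)$. By Chebyshev's inequality, an estimator with risk below $(d_0-d_1)^2/200$ would distinguish them with both error probabilities below $0.2$. This is impossible, and the claim follows.

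**Restarting.** Suppose that $Q(\star|w)\ge1/4$ for all $w$, and that $Q(\cdot|w)$ depends only on the last symbol whenever $w$ contains $\star$. Then the source starts afresh after each $\star$.

For $n\ge k$, run it for $2n+r\le3n$ steps after a $\star$. By coupling, the last $n+r$ symbols are within $(3/4)^n$ in total variation of a stationary trajectory. Moreover, the run is a stationary run conditioned on an event of probability at least $1/4$. Its expected counts are therefore at most $12n$ times the corresponding stationary probabilities.

### C. Proof of (a)

Put $x=\min\{K/n_t,f\}$. We may assume $n\ge k$, because $R^*$ is nonincreasing in $n$ and $x=f$ for all $n\le k$. For a small constant $c=c(r)$, set
$$\rho=cx/f,\qquad y=cx/2,\qquad\alpha=\min\{1,y\},\qquad\eta=\min\{1,1/y\}.$$

**The source $P$.** Take disjoint levels $S_0,\dots,S_t$ that do not contain $\star$. The end levels are $S_0=A\cup B$ and $S_t=A'\cup B'$, where each of the four sets has $\kappa$ symbols. If $t=0$, then $A'=A$ and $B'=B$. The other levels are singletons.

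Let $\nu_0$ spread mass $1-\alpha/2$ uniformly on $A$ and mass $\alpha/2$ uniformly on $B$. Define $\nu_t$ in the same way, and let the other $\nu_j$ be point masses. The first-order chain $P$ moves from $S_j$ according to $(1-\theta)\nu_0+\theta\nu_{\min\{j+1,t\}}$, and from $\star$ according to $\nu_0$. Every row dominates $(1-\theta)\nu_0$, so (3) holds. The stationary mass of $S_t$ is $\theta^t$.

Let $(A^\circ,B^\circ)=(A',B')$ if $\theta\ge1/2$, and $(A^\circ,B^\circ)=(A,B)$ otherwise. Put $W=A'\times(A^\circ)^{r-1}$. Then
$$\pi(W)\ge4^{-r}\theta^t,\qquad p:=P(B^\circ|w)\in[\alpha/4,\ \alpha/2]\quad(w\in W),\tag{17}$$
and $p$ does not depend on $w$.

**The source $Q$.** For $w\notin W$, let $Q(\cdot|w)$ equal $P(\cdot|w)/f$, with the remaining mass on $\star$. For $w\in W$, keep these values outside $B^\circ\cup\{\star\}$. Distribute the remaining mass, which is at least $1/2$, according to (16).

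For typical $z$ and small $c$, we have $\rho\bar z_w\le1/4$. Thus $Q(B^\circ|w)\le1/4$ on $W$, and the restarting reduction applies. Since $y\eta=\alpha$,
$$fQ(b|w)\ge\frac{f\rho\eta}{4\kappa}=\frac\alpha{2\kappa}\ge P(b|w)\qquad(w\in W,\ b\in B^\circ).$$
So (2) holds.

**Separation.** Up to a term that does not depend on $z$,
$$D(P\|Q)=p\sum_{w\in W}\pi_w\Big[\log(1+\rho\bar z_w)-\overline{(\log z)}_w\Big].$$
By Lemma 4 and (17), requirement 1 holds with
$$|d_0-d_1|\gtrsim\theta^t\alpha\log(1+1/\eta)\asymp\theta^t\log(1+x).$$

**Number of visits.** We also write $\sigma$ for the stationary law of one symbol under $Q$. We have $\sigma(W)\le\sigma(A')\le1/f$, and hence $\sigma(S_0)\le1/f+\sigma(W)\le2/f$. It follows that $\sigma(S_j)\le2\theta^j/f^{j+1}$ for $j<t$. For $t\ge1$,
$$\sigma(S_t)\le\frac\theta f\,\sigma(S_{t-1})+\frac12\sigma(S_t)+\frac14\sigma(W),\qquad\sigma(W)\le\sigma(S_t).$$
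In all cases $\sigma(S_t)\le8\theta^t/f^{t+1}$, so
$$n\,\sigma(A')\le8f^rn_t\le8f^rK/x.\tag{18}$$

By Markov's inequality, with probability at least $0.99$ the restarted run has at most $J_0=10^4f^rK/x$ symbols in $A'$. Given the past, such a symbol is uniform on $A'$. Also, each symbol of $A^\circ$ has conditional probability at most $1/(\kappa f)$ at every step.

Put $J_1=2J_0/\kappa$ and $J_{i+1}=2J_i/(\kappa f)$ for $1\le i<r$. Then
$$J:=J_r\asymp\frac{fk}{x\log k}\gtrsim\frac k{\log k}.$$
Apply the Chernoff bound to the first $J_0$ symbols in $A'$, and then to the successors of the first $J_i$ occurrences of each length-$i$ prefix of a word in $W$. Outside a further event of probability at most $r\kappa^re^{-J/6}=o(1)$, every prefix of length $i$ occurs at most $J_i$ times. This gives requirement 2. Finally, $\rho\le\kappa/(50JL)$ for small $c$. ∎

### D. Proof of (b)

For $t\ge\log_2n$, we have $K/n_t\ge f$. The maximum in (7) is therefore attained at some $t\le k/2$, and (a) gives $R^*\gtrsim\Delta^2$.

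Suppose $V>0$, and let $T\le k/2$ be the last index with $n_T\ge1$. If $n<k$, then $V\le2\lesssim\Delta^2$. If $\theta>3/4$, the terms of $V$ grow by a factor of at least $3/2$, so $V\lesssim\theta^{2(T+1)}\lesssim\Delta^2$. We may therefore assume $n\ge k$ and $\theta\le3/4$.

Take symbols $s_0,\dots,s_{T+1}$. Let $P$ move from $s_j$ to $s_{\min\{j+1,T+1\}}$ with probability $\theta$, and otherwise to $s_0$. From $\star$ it moves to $s_0$. Let $Q^0=P/f$, with the remaining mass on $\star$. For $0\le j\le T$, the context $w_j=(s_j,s_0,\dots,s_0)$ satisfies
$$\pi_{w_j}\ge4^{-r}\theta^j,\qquad\sigma^0_{w_j}\le\theta^j/f^{j+r}.$$

Obtain $Q^1$ by multiplying $Q^0(s_0|w_j)$ by $1+\epsilon_j$, taking the added mass from $\star$. Here
$$\epsilon_j=\frac{c\,\theta^j}{n_j\sqrt V},\qquad\text{so that}\quad\sum_jn_j\epsilon_j^2=c^2\quad\text{and}\quad\epsilon_j\le c,$$
for a small constant $c\le1/2$. Both pairs belong to the class.

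The two rows at $w_j$ have KL divergence $O(\epsilon_j^2/f)$. By the chain rule, the two restarted runs have KL divergence $O(\sum_jn_j\epsilon_j^2)=O(c^2)$. On the other hand,
$$D(P\|Q^0)-D(P\|Q^1)=(1-\theta)\sum_j\pi_{w_j}\log(1+\epsilon_j)\gtrsim c\sqrt V.$$
Le Cam's two-point method gives $R^*\gtrsim V$. ∎

### E. Proof of (c)

Let $\nu_\epsilon=(\frac12+\epsilon,\frac12-\epsilon)$ on two symbols $1,2$, where $0\le\epsilon\le1/8$. From these symbols, $P_\epsilon$ stays in place with probability $\theta$ and otherwise draws from $\nu_\epsilon$. From $\star$ it draws from $\nu_\epsilon$. Let $Q$ equal $P_0$, except that its row at $1$ is $\frac5{4f}P_0(\cdot|1)$, with the remaining mass on $\star$. The pairs $(P_\epsilon,Q)$ belong to the class, and
$$D(P_\epsilon\|Q)-D(P_0\|Q)=D(P_\epsilon\|P_0)+\epsilon\log(4f/5)\gtrsim\epsilon\log f.$$
By the chain rule and convexity, the trajectories of $P_\epsilon$ and $P_0$ have KL divergence at most $4\epsilon^2(1+(m+r)/\tau)$. Take $\epsilon=\frac18(1+(m+r)/\tau)^{-1/2}$ and apply the two-point method. ∎

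### F. Proof of (d)

If $m>K^2$, the claim follows from (c), so assume $m\le K^2$. Take disjoint sets $A$ and $B^\circ$ of $\kappa$ symbols each, not containing $\star$. Put $W=A^r$, $\eta=1$ and $\rho=cK/m$.

Let $Q$ be memoryless, with mass $1/3$ on $\star$ and $1/(3\kappa)$ on each symbol of $A\cup B^\circ$. In every context, $P$ gives mass $1/(2\kappa)$ to each symbol of $A$. The other half of the mass follows (16) if $w\in W$, and goes to $\star$ otherwise. Merging $B^\circ$ with $\star$ turns the $P$-process into a known i.i.d. process. In particular, $\pi_w=(2\kappa)^{-r}$ on $W$.

For small $c$, the assumption $K/m\le f/\log^2k$ gives $\frac32\rho(L^2+3)\le f$, so (2) holds. To check (3), couple two runs so that their merged sequences agree. They can then be made to agree at all times after $r$, and they differ at an earlier time only if one of them emits a symbol of $B^\circ$. For typical $z$ and small $c$, this has probability at most $r\rho\max_w\bar z_w\le\theta^r$. So (3) holds.

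For $w\notin W$, we have $D_w=\log\frac32$. For $w\in W$,
$$D_w=\log\frac32+\frac12\Big[\frac{\rho\,\big(\overline{(z\log z)}_w+\bar z_w\log\rho\big)}{1+\rho\bar z_w}-\log(1+\rho\bar z_w)\Big].$$
Since $|\log\rho|\lesssim\log k$, Lemma 4 gives requirement 1 with $|d_0-d_1|\gtrsim\rho$.

A stationary trajectory can be generated from $m+2r$ merged symbols. The prefix argument from the proof of (a), with $J_i=(m+2r)/\kappa^i$, gives requirement 2 with $J=J_r\gtrsim k/\log k$. Finally, $\rho\le\kappa/(50JL)$ for small $c$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

The polynomial $(F(s)-1)/s$ has degree $\ell-1$, so its $N$th difference vanishes for $N\ge\ell$. Together with $\sum_{j=1}^N(-1)^{j-1}\binom Nj/j=H_N$, this gives $g(N)=H_N$. For $N<\ell$, use $F(j)\le\binom{2\ell}\ell\le4^\ell$ for $j\le N$, and $F'(0)\le\ell$.

Let $e(q)=\mathbb Eg(N)-H_n-\log q$. We claim that
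$$e(q)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,s=-1}\frac{F(s)\,q^s}{s^2\prod_{i=1}^n(1-s/i)}\,ds.\tag{19}$$
For large $|s|$ with $\mathrm{Re}\,s\ge-1$, the integrand is $O(|s|^{-2})$. The integral is therefore minus the sum of the residues to the right of the line. The residue at $0$ is $F'(0)+\log q+H_n$. The residue at $j\in[n]$ is $(-1)^j\binom njF(j)q^j/j$. Since $\mathbb E\binom Nj=\binom njq^j$, (19) follows.

On the line of integration,
$$\frac{|1+s/(i+2)|}{|1-s/i|}=\frac i{i+2},\qquad\frac1{|1-s/i|}\le\frac i{i+1}.$$
Use the first relation for $i\le\ell$ and the second for $\ell<i\le n$. The products telescope, and we obtain
$$|e(q)|\le\frac{q_0}q,\qquad q_0=\frac1{(\ell+2)(n+1)}.$$
This proves the bound for $q\ge q_0$.

For $q\le q_0$, the inequality $F(j)\le((\ell+2)/2)^j$ gives
$$|q\,e'(q)|\le\sum_{j=0}^n\binom njF(j)q^j\le2.$$
Hence $|e(q)|\le1+2\log(q_0/q)$. ∎

### B. Proof of Lemma 3

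Recall that $0\le D(p\|q)\le\log f\lesssim\log k$. If $m<\sqrt k$ or $n<f\sqrt k$, then $u+\psi(v)\gtrsim\log f$ and there is nothing to prove. Assume the contrary. Sums below run over the support of $p$.

**Bias of $\tilde d$.** For any function $h$, we have $\mathbb E[M_ah(M_a-1)]=mp_a\mathbb Eh(M'_a)$, where $M'_a\sim\mathrm{Bin}(m-1,p_a)$. Lemma 2 and Jensen's inequality then give
$$|\mathbb E\tilde d-D(p\|q)|\lesssim\frac k{\ell m}+\log\Big(1+\sum_a\frac{p_a}{\ell nq_a}\Big)\lesssim u+\log(1+v).\tag{20}$$

**Variance of $\tilde d$.** For a multinomial vector and arbitrary functions $h_a$,
$$\mathrm{Var}\Big(\sum_ah_a(N_a)\Big)\le2\sum_a\mathrm{Var}\,h_a(N_a).\tag{21}$$
Indeed, the maximal correlation of independent copies of a pair equals that of one copy [14]. So for nondegenerate coordinates $a\ne b$, the maximal correlation of $N_a$ and $N_b$ is at most
$$\varrho_{ab}=\sqrt{\frac{q_aq_b}{(1-q_a)(1-q_b)}}.$$
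The symmetric nonnegative matrix $(\varrho_{ab})$, with zero diagonal, fixes the positive vector $(\sqrt{q_a(1-q_a)})_a$. Its norm is therefore one, which proves (21).

By Lemma 2, for $N\sim\mathrm{Bin}(n,q)$,
$$g(N)-H_n-\log q=\log\frac{N+1}{(n+1)q}+O\Big(\frac\Gamma{N+1}\Big),\qquad\Gamma=\ell8^\ell,\quad\Gamma^2\lesssim k^{1/4}.$$
We use $\log^2x\le(x-1)^2/x$, together with $\mathbb E(N+1)^{-1}\le1/((n+1)q)$ and $\mathbb E(N+1)^{-2}\le2/(nq)^2$. These give
$$S(q):=\mathbb E\big(g(N)-H_n-\log q\big)^2\lesssim\frac1{nq}+\Gamma^2\min\Big\{\frac1{nq},\frac1{(nq)^2}\Big\},\tag{22}$$
$$\mathbb E\Big[(N+1)\big(g(N)-H_n-\log q\big)^2\Big]\lesssim1+\frac{\Gamma^2}{nq}.\tag{23}$$

Write $\tilde d=Z_1+Z_2-Z_3$, where
$$Z_1=\sum_a\frac{M_a}m\log\frac{p_a}{q_a},\qquad Z_2=\sum_a\frac{M_a}m\big(g(M_a-1)-H_{m-1}-\log p_a\big),$$
$$Z_3=\sum_a\frac{M_a}m\big(g(N_a)-H_n-\log q_a\big).$$
Since $\sum_ap_a\log^2(p_a/q_a)\le\log^2f+1$, we have $\mathrm{Var}\,Z_1\lesssim(\log^2f)/m$. By (21) and (23), $\mathrm{Var}\,Z_2\lesssim1/m+k\Gamma^2/m^2$. Conditioning on $N$, and using (21) and (22),
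$$\mathrm{Var}\,Z_3\le\sum_a\Big(2p_a^2+\frac{p_a}m\Big)S(q_a)\lesssim\frac fn+\Gamma^2\min\Big\{\frac fn,\frac{kf^2}{n^2}\Big\}+\frac{\Gamma^2kf}{mn}.$$
As $n\ge f\sqrt k$, the last two terms are $O(\min\{v,1\}^2)$ and $O(u\min\{v,1\})$. Hence
$$\mathrm{Var}\,\tilde d\lesssim\frac{\log^2f}m+\frac fn+u^2+\min\{v,1\}^2.\tag{24}$$

**The projection.** A 1-Lipschitz map does not increase variance, so (24) gives the variance bound for $\hat d$. Since $D(p\|q)$ is at distance at least $\log f$ from both ends of the interval,
$$\mathbb E|\hat d-\tilde d|\le|\mathbb E\tilde d-D(p\|q)|+\frac{\mathrm{Var}\,\tilde d}{\log f}.$$
If $u\le\log f$ and $v\le f$, then (20) and (24) bound the bias of $\hat d$ by $O(u+\psi(v))$. Otherwise the trivial bound $2\log f$ suffices. ∎

## Appendix C: Proof of Proposition 2

Call a count $C$ with mean $\mu$ *irregular* if $|C-\mu|>\mu/2$.

**Lemma 5.** *Let $C$ count the visits to one state during consecutive steps of a stationary finite chain with mixing time $t$. Then $\mathbb E[(C+\mu)^2\,\mathbb 1\{C\text{ irregular}\}]\lesssim t^2$.*

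*Proof.* First let $t=1$. Let $\mathbf T$ be the kernel, $\Pi$ the stationary projection and $(Y_s)$ the chain. The operator $\mathbf T^s-\Pi$ has norm at most $2$ on $L^1$ and at most $2^{1-s}$ on $L^\infty$ of the stationary law. By interpolation, its $L^2$ norm is at most $2^{1-s/2}$. Consequently, for every function $\phi$, a sum of $n$ consecutive terms $\phi(Y_{s-1},Y_s)$ has variance $O(n\,\mathbb E\phi^2)$.

Let the state be $w$, with stationary mass $p$, so that $\mu=np$. The function $h=\sum_{s\ge0}(\mathbf T^s-\Pi)\mathbb 1_w$ satisfies $\|h\|_\infty\lesssim1$ and $\|h\|_2^2\lesssim p$. The martingale differences $\xi_s=h(Y_s)-\mathbf Th(Y_{s-1})$ satisfy $C-\mu=\sum_s\xi_s+O(1)$. By Burkholder's inequality,
$$\mathbb E\Big(\sum_s\xi_s\Big)^4\lesssim\mathbb E\Big(\sum_s\xi_s^2\Big)^2\lesssim(n\,\mathbb E\xi_1^2)^2+n\,\mathbb E\xi_1^4\lesssim\mu^2+\mu.$$

For general $t$, split the times into residue classes modulo $t$. Minkowski's inequality gives $\|C-\mu\|_4\lesssim\sqrt{t\mu}+t$.

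On the irregular event, $C+\mu\le5|C-\mu|$. The expectation in the lemma is therefore at most a constant times
$$\min\big\{\mathbb E(C-\mu)^2,\ \mathbb E(C-\mu)^4/\mu^2\big\}.$$
Use the first term if $\mu\le t$ and the second otherwise. ∎

We now prove the proposition. Only contexts with $\pi_w>0$ matter. They also have $\sigma_w>0$, because $\sigma\ge f^{-j}\sigma\mathbf P^j$ for all $j$.

Following [15], generate each second half by attaching to every context an independent infinite i.i.d. sequence of successors. These sequences are independent of the first halves. Let $d^\circ_w$ be the row estimator computed from the first $m_w$ and $n_w$ entries of the sequences at $w$, whether or not the trajectories reveal them all.

Each $w$ has four visit counts, one in each half of each trajectory. Let $G_w$ be the event that both first-half counts are regular. Let $I_w$ indicate that at least one of the four counts is irregular. If $I_w=0$, both second halves contain enough visits, and so $\hat d_w=d^\circ_w$. Hence
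$$\hat D-D(P\|Q)=\sum_w(\hat\pi_w-\pi_w)D_w+\sum_w\hat\pi_w\mathbb 1_{G_w}(d^\circ_w-D_w)+\mathcal E,\tag{25}$$
where $|\mathcal E|\le4\log f\sum_w\hat\pi_wI_w$.

**First term.** This is a centered time average of a function with values in $[0,\log f]$. Its covariance at lag $s$ is at most $2^{-\lfloor s/t_P\rfloor}\log^2f$. The second moment is thus $O(t_P(\log^2f)/m)$.

**Second term.** Given the first halves, the summands are independent. On $G_w$,
$$\hat\pi_w\lesssim\pi_w,\qquad m_w+1\gtrsim m\pi_w,\qquad n_w+1\gtrsim n\sigma_w.$$
By Lemma 3, the conditional mean is at most a constant times
$$\sum_w\pi_w\Big(\frac k{m\pi_w\log k}+\psi(v_w)\Big)\le\frac Km+\sum_w\pi_w\psi(v_w)$$
in absolute value. Up to a constant, the conditional variance is at most the square of this quantity plus
$$\frac{\log^2f}m+\sum_w\pi_w^2\min\Big\{1,\frac f{n\sigma_w}\Big\}.$$

**Remainder.** If $C_w$ is regular, then $\hat\pi_w\le\frac32\pi_w$. Applying Lemma 5 to each of the four counts therefore gives
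$$\|\hat\pi_wI_w\|_2\lesssim\frac{t_P}m+\pi_w\min\Big\{1,\frac{t_Q}{n\sigma_w}\Big\}.$$
We have $k^rt_P(\log f)/m\lesssim K/m$. We also have
$$\log f\cdot\min\Big\{1,\frac{t_Q}{n\sigma_w}\Big\}\lesssim\log f\cdot\min\{1,\ v_wk^{-\delta}\log k\}\lesssim\psi(v_w).$$
For the last step, the middle expression is $O(\min\{v_w,1\})$ if $v_w\le k^{\delta/2}$, and $\psi(v_w)\gtrsim\log f$ otherwise. By Minkowski's inequality,
$$\|\mathcal E\|_2\lesssim\frac Km+\sum_w\pi_w\psi(v_w).$$
Combining the three bounds proves (14). ∎

## Appendix D: Lower Bound in Theorem 3

Put $n'=n/(\tau^2f^3)\in[K,m]$. Take three levels $\{s\}$, $\{s'\}$ and $S=A\cup B$, in this order. Let $P$ move to each adjacent level with probability $1-\theta$, and otherwise remain at its level. Whenever the next level is $S$, the symbol is drawn afresh from the law $\nu_0$ of Appendix A-C. The sink has the same row as $s$.

This chain is reversible, and each level has mass $1/3$. Since $\theta\ge1/2$, any two rows share mass at least $1-\theta$, so (3) holds.

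Define $Q$ and the parameters as in Appendix A-C, with $W=A'=A^\circ=A$, $B^\circ=B$, and $n'$ in place of $n_t$. Then $\sigma(s')\le2/(\tau f)$ and
$$\sigma(S)\le\frac{\sigma(s')}{\tau f}+\frac34\sigma(S).$$
Hence $n\sigma(A)\le8fn'$, which is (18). Also $\pi(W)\ge1/6$ and $P(B|w)\in[\alpha/4,\alpha/2]$, which replaces (17). The rest of that proof uses the ladder only through these two bounds. It gives risk $\gtrsim(K/n')^2\ge(K/m)^2$.

Next let $S$ be a single symbol. Let $Q^0=P/f$, with the remaining mass on $\star$. Obtain $Q^1$ by multiplying $Q^0(S|S)$ by $1+\epsilon$, where $\epsilon=c/\sqrt{n'}$, at the expense of $\star$. The restarted runs have KL divergence $O(n\sigma^0(S)\epsilon^2/f)=O(c^2)$, while the divergence rates differ by $\frac\theta3\log(1+\epsilon)$. The risk is therefore $\gtrsim1/n'$.

Finally, the chains $P_\epsilon$ of Appendix A-E are reversible, and they give the term $\tau(\log^2f)/m$. ∎
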